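# Off-Policy Learning from Arbitrary Behavior When All Action Values Are Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that efficient off-policy learning with linear function approximation requires no model of the behavior. We consider discounted problems with finitely many actions and bounded rewards. We assume that every policy's action-value function is linear in known bounded features, with bounded weights and up to a known error. The data form one unbroken stream. The actions may come from any unknown, changing, history-dependent rule, and we assume no mixing, concentrability or Bellman completeness. We give a polynomial-time batch algorithm that evaluates a given target policy, learns a policy that competes with every policy whose features the stream covers, and approximately solves zero-sum Markov games when all joint actions are covered. Up to polynomial factors in the dimension and horizon, its errors are those of least-squares regression on the observed features. The main idea is to replace the behavior by a Gibbs policy, computed from the stream, for which bootstrapping is stable. For fixed known behavior, independent stationary samples, exact linearity and nonsingular feature covariance, we also give an incremental version with linear memory and per-step cost.

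---

Off-policy learning promises that an agent can learn how to act from experience that was gathered for some other purpose. In the tabular case the promise is kept in full. Q-learning converges under any behavior that keeps trying every action in every state (Watkins & Dayan, 1992). The behavior may be a person, an opponent, or the agent's own earlier policies.

With function approximation, Q-learning can diverge (Baird, 1995), and most theory fixes a single memoryless behavior policy. Degris, White and Sutton (2012) proposed Off-PAC for that setting. They sought an efficient off-policy method that finds good, possibly stochastic, policies whenever the critic can represent the value function. Their errata restrict the analysis to tabular policies. Emphatic weightings later corrected the gradient (Imani et al., 2018) and led to a convergent algorithm (Zhang et al., 2020), but with local guarantees and fixed behavior.

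Representable values are not always enough. Suppose that every policy has linear action values, a condition called *all-policy realizability*. Learning from isolated transitions can still take exponentially many samples, even when the features are well covered (Wang et al., 2021; see also Foster et al., 2022). Jin, Yang and Wang (2021) do handle adaptively collected data, but their linear results require the transition model itself to be linear.

Complete trajectories help. Weisz et al. (2023) showed that a realizable problem becomes nearly a linear MDP if one skips the states where the action hardly matters. Using this, Tkachuk et al. (2024) obtained polynomial sample complexity for control under concentrability. Tkachuk et al. (2025) did the same for evaluation with known behavior, and Zheng (2026) gave a polynomial-time algorithm for control from trajectories. These offline methods fall back on the behavior policy where the choice of action is unclear. That step is justified because a memoryless behavior policy has linear action values. The justification already fails for data pooled from two memoryless policies (Section 2.1). It therefore does not extend to replay buffers, demonstrators with memory, or opponents who adapt.

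Our main contribution is an algorithm, *Anchored TD*, that works under all-policy realizability for arbitrary behavior. It runs in polynomial time on one unbroken stream. For evaluation and control, its error depends only on how well the observed features cover the one policy being evaluated or competed with. To our knowledge, no polynomial sample bound was known for arbitrary behavior under this assumption, even with unlimited computation.

Our second contribution concerns the adversarial problems that Degris et al. gave as a reason to learn stochastic policies. With the same realizability assumption and coverage of the joint actions, Anchored TD learns a near-equilibrium of a zero-sum Markov game by watching two arbitrary players.

Our third contribution returns to the sampling model of Degris et al. There, with exact realizability and nonsingular feature covariance, the method reduces to a clipped TD update of linear complexity.

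## 1 Notation and Problem Setting

We consider a Markov decision process with a countable state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, and rewards in $[0,1]$. Discounting is given by a termination function $\gamma:\mathcal S\to[0,\bar\gamma]$ with $\bar\gamma<1$. Let
$$H=\frac1{1-\bar\gamma},\qquad \kappa=1-\frac1{2H}.$$
A *policy* is always stationary and memoryless. For a function $q$ on $\mathcal S\times\mathcal A$, write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$. For bounded $V$, let
$$Q_V(s,a)=\mathrm E[\,r+\gamma(s')V(s')\mid s,a\,].$$
The value function $V^\pi$ is the unique bounded solution of $V=Q_V(\cdot,\pi)$, and $Q^\pi=Q_{V^\pi}$. Both take values in $[0,H]$.

The task is specified by a *backup* $\mathcal B$, fixed before the data are seen, which turns action values into state values (cf. Littman & Szepesvári, 1996). We use three backups.

- **Evaluation** of a policy $\pi$: $\mathcal Bq(s)=q(s,\pi)$.
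- **Control:** $\mathcal Bq(s)=\max_aq(s,a)$.
- **Zero-sum game:** an action is a pair of moves, and $\mathcal Bq(s)$ is the value of the matrix game $q(s,\cdot)$.

At each state, these backups are monotone, commute with adding a constant, and lie between $\min_aq(s,a)$ and $\max_aq(s,a)$. In particular, they are nonexpansive in the maximum norm.

The data are transitions $(s_t,a_t,r_t,s'_t)$ for $t=1,\dots,n$. They form a *stream*, meaning that $s_{t+1}=s'_t$ whenever $t<n$ and $\gamma(s'_t)>0$. After a termination, the process may restart anywhere.

The features $\phi(s,a)\in\mathbb R^d$ are known and satisfy $\|\phi(s,a)\|\le1$. With $\phi_t=\phi(s_t,a_t)$ and $\|x\|_G^2=x^\top Gx$, define
$$\Lambda=I+\sum_{t=1}^n\phi_t\phi_t^\top,\qquad \omega(s,a)=\|\phi(s,a)\|_{\Lambda^{-1}}+n^{-1/2}.$$
Thus $\omega(s,a)$ is the scale of the error that regression on the observed features would make at $(s,a)$.

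Let $U^\pi$ be the value function of $\pi$ when the reward is replaced by $\omega(s,a)$. Let $\bar U^\pi$ be the value function for the reward $\bar\omega(s)=\max_a\omega(s,a)$. These functions measure how well the stream covers $\pi$. If $\lambda_n$ is the smallest eigenvalue of $\Lambda$, then $\lambda_n\le 2n$, and so
$$U^\pi\le\bar U^\pi\le 3H/\sqrt{\lambda_n}.\tag{1}$$

Finally, $\operatorname{clip}(x;\ell,h)$ denotes the point of $[\ell,h]$ nearest to $x$.

## 2 The Anchored TD Algorithm

We first construct a policy, the anchor, from whose actions it is safe to bootstrap. We then show how to clip the bootstrap target without losing realizability. The critic moves the clipping limits toward the solution, and the actor reads a policy off the result.

### 2.1 The Anchor: A Substitute for the Behavior Policy

A small example shows why the behavior cannot be used directly. A start state has three actions, with features $e_1$, $e_2$ and $(e_1+e_2)/2$. All lead, with no reward, to a second state. There the third action has feature $e_3$ and reward 1, the other two have feature 0 and reward 0, and the episode ends.

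Every policy gives the three initial actions the same value, and every policy has linear action values. Now pool the episodes of two policies, one that never takes the third action and one that always does. The returns observed after the three initial actions are $0$, $0$ and $\bar\gamma$. No weight vector fits them.

We therefore use only one deterministic fact about the behavior: it took *some* action in each next state, and the features of that action are in the data. Let $\mathcal T=\{t:\gamma(s'_t)>0\}$. Put $a'_t=a_{t+1}$ for $t<n$, and let $a'_n$ be arbitrary. Then
$$\sum_{t\in\mathcal T}\phi(s'_t,a'_t)\phi(s'_t,a'_t)^\top\preceq\Lambda.\tag{2}$$

We look for a memoryless policy, with few parameters, that nearly shares this property. Set $N=n\log|\mathcal A|$. For a matrix $W\succeq0$, define a Gibbs policy and its second-moment matrix:
$$\mu_W(a|s)\propto e^{-N\phi(s,a)^\top W\phi(s,a)},\qquad M(W)=\sum_{t\in\mathcal T}\sum_a\mu_W(a|s'_t)\,\phi(s'_t,a)\phi(s'_t,a)^\top .$$
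Policies based on quadratic scores are used in experimental design to seek uncertain actions (Ruan et al., 2021). Here they avoid such actions.

The *anchor loop* starts from $W=\Lambda^{-1}$. While some $z$ with $z^\top\Lambda z=1$ has $z^\top M(W)z>e^{1/H}$, it adds $zz^\top/(2HN)$ to $W$. The *anchor* is the final policy $\mu=\mu_W$.

**Theorem 1 (Every Stream Has an Anchor).** *Let $D=5Hd$. On every stream, the anchor loop stops after at most $4H^2(d+1)N$ steps. At that point $M(W)\preceq e^{1/H}\Lambda$, $\;\Lambda^{-1}\preceq W\preceq D\Lambda^{-1}$, and*
$$\omega(s,\mu)\le\sqrt D\,\min_a\omega(s,a)\qquad\text{for all }s\in\mathcal S.\tag{3}$$

(Proof in Appendix A.1.)

The bound on $M(W)$ plays the role that the stationary distribution plays for on-policy TD. Inequality (3) says that the anchor is nearly as well covered as the best covered action, even in states that were never visited.

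### 2.2 Clipped Value Theorem

Realizability constrains only the action values of policies. An ordinary Bellman backup of an estimate need not be such a function, and the resulting projection errors can compound. We therefore arrange for every intermediate target to be the value function of some policy.

Given a policy $\mu$ and bounded *limits* $\ell\le h$ on $\mathcal S$, consider the equation
$$V(s)=\operatorname{clip}\big(Q_V(s,\mu);\ \ell(s),\,h(s)\big).\tag{4}$$

**Theorem 2 (Clipped Values Are Policy Values).** *Equation (4) has a unique bounded solution $V$. Moreover:*

*(a) If both limits change by at most $\Delta$ everywhere, then $Q_V$ changes by at most $\bar\gamma\Delta$.*

*(b) If $\ell\le\mathcal BQ_V\le h$, then $Q_V=Q^\pi$ for some policy $\pi$.*

(Proof in Appendix A.1.)

Equation (4) is a two-sided version of the optimal stopping problem for which Tsitsiklis and Van Roy (1999) proved TD stable. Part (b) rests on the elementary geometry of the set of value functions (cf. Dadashi et al., 2019). Falling back on a default policy to preserve realizability is the idea of Weisz et al. (2023), Tkachuk et al. (2024) and Zheng (2026).

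### 2.3 The Critic: Moving the Limits

For fixed limits, the critic estimates $Q_V$ by iterating the least-squares TD map
$$F(v)=\Lambda^{-1}\sum_{t=1}^n\phi_t\Big[r_t+\gamma(s'_t)\operatorname{clip}\big(v^\top\phi(s'_t,\mu);\ \ell(s'_t),h(s'_t)\big)\Big].\tag{5}$$
Theorem 1 makes this map a contraction.

The limits should then move toward lower and upper confidence bounds on $\mathcal BQ_V$. They cannot jump there. In poorly covered states the bounds fluctuate widely, and a large move could break the condition of Theorem 2(b) in other states. We impose a speed limit that decreases geometrically. By Theorem 2(a), the action values move more slowly than the limits, so the limits can keep up.

> **Algorithm 1: Anchored TD**
>
> Input: a stream, a backup $\mathcal B$, a number of rounds $K$, and constants $\beta$ and $c$.
>
> Run the anchor loop to obtain $\mu$.
>
> Set $y_0^\pm\leftarrow\mathcal B(\pm c\,\omega)$.
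>
> For $k=0,\dots,K$:
>
> 1. Set $\tau_k\leftarrow H\kappa^k$, $\quad\ell_k\leftarrow y_k^--\tau_k$, $\quad h_k\leftarrow y_k^++\tau_k$.
> 2. Starting from $0$, apply (5) with limits $\ell_k,h_k$ a total of $\lceil H\log(n+1)\rceil$ times. Call the result $v_k$, and let $\hat Q_k=v_k^\top\phi$.
> 3. Set $y_{k+1}^\pm\leftarrow\operatorname{clip}\big(\mathcal B(\hat Q_k\pm c\,\omega);\ y_k^\pm-\tau_k,\ y_k^\pm+\tau_k\big)$.
>
> Pass $\hat Q=\hat Q_K$ to the actor.

Monotonicity gives $y_k^-\le y_k^+$, so the limits are always ordered. They need to be computed only at the $n$ observed next states.

### 2.4 The Actor: Choosing the Policy

For evaluation, the output is $\hat V(s)=\operatorname{clip}(\hat Q(s,\pi);0,H)$.

For control, let $L(s)=\max_a[\hat Q(s,a)-\beta\omega(s,a)]$. The policy $\hat\pi$ takes a maximizing action if
$$L(s)\ge\hat Q(s,\mu)+\beta\omega(s,\mu),\tag{6}$$
and follows the anchor otherwise.

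For a game, the output $(\hat\pi,\hat\nu)$ plays an equilibrium of the matrix game $\hat Q(s,\cdot)$ in each state. The first player maximizes.

## 3 Convergence Analysis

We make two assumptions.

**(A1)** There are known constants $B\ge1$ and $\zeta\ge0$ such that every policy $\pi$ has a vector $v^\pi$ with $\|v^\pi\|\le B$ and $\|Q^\pi-\phi^\top v^\pi\|_\infty\le\zeta$.

**(A2)** Given the earlier transitions and $(s_t,a_t)$, the pair $(r_t,s'_t)$ is distributed according to the MDP at $(s_t,a_t)$.

**Remark 1:** Assumption (A2) says only that the behavior cannot see the future. The behavior may be deterministic, depend on the whole past, know the MDP, and try to mislead the learner. The algorithm uses no action probabilities of the behavior.

**Remark 2:** Problems with a fixed horizon $T\ge2$ and stage-wise linear values are included. Stack the features of the stages, take $\bar\gamma=1-1/T$, and multiply the reward at stage $j$ by $\bar\gamma^{T-j}$. This multiplies the values at each stage by a known factor in $[1/e,1]$.

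For a failure probability $p\in(0,1)$ and a sufficiently large absolute constant $C_0$, set
$$\beta=C_0H\Big(B+\zeta\sqrt n+H\sqrt{(d^2+Kd)\log(n|\mathcal A|dHB/p)}\Big),\qquad c=4\sqrt D\,\beta,\qquad\epsilon_K=2H^2\kappa^K.$$

**Theorem 3 (Learning from Arbitrary Behavior).** *Fix $n,K\ge1$ and one of the three backups. Assume that the data form a stream and that (A1) and (A2) hold. With probability at least $1-p$, the corresponding statement below holds for all $s\in\mathcal S$.*

*(i) Evaluation:*
$$|\hat V(s)-V^\pi(s)|\le2c\,U^\pi(s)+\epsilon_K.$$

*(ii) Control: for all policies $\pi$,*
$$V^\pi(s)-V^{\hat\pi}(s)\le2c\,U^\pi(s)+\epsilon_K.$$

*(iii) Zero-sum games: for all policies $\pi$ and $\nu$ of the two players,*
$$V^{\pi,\hat\nu}(s)-V^{\hat\pi,\nu}(s)\le3c\big(\bar U^{\pi,\hat\nu}(s)+\bar U^{\hat\pi,\nu}(s)\big)+2\epsilon_K.$$

*The algorithm evaluates the backup at a single state $O(nK)$ times. It uses $\mathrm{poly}(n,d,|\mathcal A|,H,K)$ further real operations, counting $\exp$, $\log$ and square roots as operations.*

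**Proof sketch.** Let $Q_k$ be the true action values given by (4) in round $k$. We show by induction that the limits enclose $\mathcal BQ_k$. Then $Q_k$ is realizable by Theorem 2, and the anchor lets the critic estimate it to within $\beta\omega$. This accuracy and the speed limit keep the next limits valid. The statistical error in each round is measured against that round's own realizable target, so it does not compound. The full proof is in Appendix A.2.

**Remark 3:** The choice $K=\lceil2H\log(2Hn)\rceil$ gives $\epsilon_K\le H/n$. If also $\zeta=0$, then
$$c=\tilde O\big(H^{3/2}d^{1/2}B+H^{5/2}d^{3/2}+H^3d\big).$$
Part (ii) then has the form of the bound of Jin, Yang and Wang (2021) for linear MDPs, with a larger polynomial factor. Since it holds at every state, it can be averaged over any state distribution, including the one in the objective of Degris et al.

The theorem yields a counterpart of the convergence theorem for Q-learning.

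**Corollary 4.** *Assume an infinite stream, (A1) with $\zeta=0$, and (A2). At time $n$, run Algorithm 1 with $p=(n+1)^{-3}$ and*
$$K=\min\Big\{n,\ \Big\lceil\sqrt{\lambda_n/\log(n+1)}\Big\rceil\Big\}.$$
*Almost surely on the event $\lambda_n/\log n\to\infty$, the evaluation error, the suboptimality or the equilibrium gap, according to the task, tends to zero uniformly over states.*

The condition on $\lambda_n$ is essentially the one under which Lai and Wei (1982) proved least squares consistent for adaptive designs.

## 4 An Incremental Algorithm for Fixed Behavior

Algorithm 1 stores its data. In the sampling model of Degris et al. this is unnecessary, because the behavior policy can serve as the anchor. Consider the following assumptions.

**(P1)** The transitions are i.i.d., with $s\sim d^b$ and $a\sim b(\cdot|s)$. Here $b$ is a known policy and $d^b$ is a stationary distribution for it, so that $s'\sim d^b$.

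**(P2)** $C=\mathrm E[\phi(s,a)\phi(s,a)^\top]\succeq\lambda I$ for a known $\lambda>0$.

Let $\Gamma$ be the projection onto the ball of radius $B$.

> **Algorithm 2: Incremental Anchored TD**
>
> Set $u\leftarrow0$ and $v\leftarrow0$.
>
> For $k=0,\dots,K$, set $\tau_k\leftarrow H\kappa^k+2H\eta$ and repeat the following for $t=2,\dots,T+1$:
>
> 1. Observe a new transition $(s,a,r,s')$, and set $g\leftarrow\mathcal B(u^\top\phi)(s')$.
> 2. Set $\delta\leftarrow r+\gamma(s')\operatorname{clip}\big(v^\top\phi(s',b);\ g-\tau_k,\ g+\tau_k\big)-v^\top\phi(s,a)$.
> 3. Set $v\leftarrow\Gamma\big(v+\tfrac H{\lambda t}\,\delta\,\phi(s,a)\big)$.
>
> At the end of each round, set $u\leftarrow v$.

Let $V^{\mathcal B}$ be the bounded solution of $V=\mathcal BQ_V$, and let $Q^{\mathcal B}=Q_{V^{\mathcal B}}$. These are the target, optimal or minimax values, according to the task.

**Theorem 5 (Linear Complexity).** *Assume (A1) with $\zeta=0$, (P1) and (P2). For $\epsilon,p\in(0,1)$, set*
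$$\eta=\frac{\epsilon}{10H^2},\qquad K=\Big\lceil2H\log\frac{4H^2}\epsilon\Big\rceil,\qquad T=\Big\lceil\frac{9B^2H^2(K+1)}{\lambda^2\eta^2p}\Big\rceil.$$
*With probability at least $1-p$, Algorithm 2 ends with $\|u^\top\phi-Q^{\mathcal B}\|_\infty\le\epsilon$. It uses $\tilde O(B^2H^8/(\lambda^2\epsilon^2p))$ transitions and keeps two weight vectors. Each step costs $O(|\mathcal A|d)$ operations and one backup at a single state.*

(Proof in Appendix A.3.)

## 5 Discussion

Known lower bounds explain the two main hypotheses of Theorem 3. If the data need not form a stream, exponentially many samples can be necessary under all-policy realizability and good feature coverage (Wang et al., 2021). If only the target policy's values are representable, trajectories and concentrability do not suffice (Jia et al., 2024). Our proof uses the stream only through inequality (2). The theorem therefore also holds for other sets of transitions satisfying (A2), whenever some choice of next actions satisfies (2).

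The results have limits. Assumption (A1) concerns the action values of all policies, which is much more than the state-value critic of Off-PAC represents, and we do not analyze the Off-PAC update itself. We obtain linear complexity only for fixed behavior. For games, we need coverage of all joint actions in the states reached, whereas control needs coverage of a single policy. The function $U^\pi$ depends on the unknown dynamics, although its upper bound (1) is observable. The polynomial factors are not optimized, and we report no experiments.

## 6 Conclusion

When all action values are linear, an unbroken stream of experience supports polynomial-time evaluation, control and equilibrium computation, whoever produced it. The accuracy is governed by the features that the stream contains. The reason is that every stream determines a simple memoryless policy for which bootstrapping is stable, and clipping leads from that policy toward the solution through realizable targets.

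## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, Cs. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., Bellemare, M. G. (2019). The value function polytope in reinforcement learning. *ICML*.

Degris, T., White, M., Sutton, R. S. (2012). Off-policy actor-critic. *ICML*. Version with errata: arXiv:1205.4839.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Imani, E., Graves, E., White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Jia, Z., Rakhlin, A., Sekhari, A., Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

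Jin, C., Yang, Z., Wang, Z., Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.

Jin, Y., Yang, Z., Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics 10*:154–166.

Littman, M. L., Szepesvári, Cs. (1996). A generalized reinforcement-learning model: Convergence and applications. *ICML*.

Ruan, Y., Yang, J., Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.

Tkachuk, V., Weisz, G., Szepesvári, Cs. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*.

Tkachuk, V., Szepesvári, Cs., Tan, X. (2025). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.

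Tsitsiklis, J. N., Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control 44*:1840–1851.

Wang, R., Foster, D. P., Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Watkins, C. J. C. H., Dayan, P. (1992). Q-learning. *Machine Learning 8*:279–292.

Weisz, G., György, A., Szepesvári, Cs. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.

Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.

Zheng, Z. (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

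## A Appendix

We use three elementary facts.

**(F1)** If each argument of $\operatorname{clip}$ changes by at most $\Delta$, then so does its value.

**(F2)** If $y\in[\ell,h]$, then $\operatorname{clip}(x;\ell,h)$ lies between $x$ and $y$.

**(F3)** Let $V$ and $f$ be bounded, and let $V_f^\pi$ be the value function of $\pi$ for the reward $f(s)$. If $V\le Q_V(\cdot,\pi)+f$, then $V\le V^\pi+V_f^\pi$. The same holds with both inequalities reversed. This follows by iterating the inequality.

Since $\bar\gamma=2\kappa-1\le\kappa^2$ and $e^{1/(2H)}\le1/\kappa$, we also have
$$\bar\gamma\,e^{1/(2H)}\le\kappa,\qquad\bar\gamma(2-\kappa)\le\kappa.\tag{7}$$

### A.1 Anchor and Clipped Value Theorems

**Proof of Theorem 1.** For $W\succeq0$, define
$$g_s(W)=-\frac1N\log\Big(\frac1{|\mathcal A|}\sum_ae^{-N\phi(s,a)^\top W\phi(s,a)}\Big),\qquad g(W)=\sum_{t\in\mathcal T}g_{s'_t}(W).$$
Write $\mathrm E_s$ for the expectation over $a\sim\mu_W(\cdot|s)$. Then $g_s(W)$ equals $\mathrm E_s[\phi^\top W\phi]$ plus $1/N$ times the relative entropy of $\mu_W(\cdot|s)$ from the uniform distribution. Keeping a single term of the sum bounds $g_s$ from above. Hence, for every action $a$,
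$$0\le\mathrm E_s[\phi^\top W\phi]\le g_s(W)\le\phi(s,a)^\top W\phi(s,a)+1/n.\tag{8}$$
Take $a=a'_t$ at $s=s'_t$, sum over $\mathcal T$, and use (2). This gives
$$0\le g(W)\le\operatorname{tr}(W\Lambda)+1.\tag{9}$$

We now show that each step of the loop increases $g$ by more than it increases the trace. Consider a step in direction $z$, and let
$$m(\alpha)=\frac{d}{d\alpha}\,g(W+\alpha zz^\top)=z^\top M(W+\alpha zz^\top)z.$$
Since $\Lambda\succeq I$, we have $(z^\top\phi)^2\le1$. Taking moments under $\mu_{W+\alpha zz^\top}$,
$$m'(\alpha)=-N\sum_{t\in\mathcal T}\mathrm{Var}_{s'_t}\big[(z^\top\phi)^2\big]\ge-N\sum_{t\in\mathcal T}\mathrm E_{s'_t}\big[(z^\top\phi)^2\big]=-Nm(\alpha).$$
The step has length $\alpha_0=1/(2HN)$, and $m(0)>e^{1/H}$. So $m(\alpha)\ge e^{1/(2H)}\ge1+1/(2H)$ on $[0,\alpha_0]$.

After $j$ steps, therefore,
$$g(W)\ge\Big(1+\frac1{2H}\Big)j\alpha_0,\qquad\operatorname{tr}(W\Lambda)=d+j\alpha_0.$$
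By (9), $j\alpha_0\le2H(d+1)$, which is the stated bound on the number of steps. It also gives $\operatorname{tr}(W\Lambda)\le D$, and hence $W\preceq D\Lambda^{-1}$. The matrix $W$ only increases, so $W\succeq\Lambda^{-1}$. The stopping rule gives $M(W)\preceq e^{1/H}\Lambda$.

Finally, Jensen's inequality and (8) give, for every $a$,
$$\omega(s,\mu)\le\sqrt{\mathrm E_s[\phi^\top W\phi]}+n^{-1/2}\le\sqrt D\,\|\phi(s,a)\|_{\Lambda^{-1}}+2n^{-1/2}\le\sqrt D\,\omega(s,a).\qquad\blacksquare$$

**Proof of Theorem 2.** By (F1), the right side of (4) is a $\bar\gamma$-contraction in the maximum norm. This gives existence and uniqueness.

For (a), let $V'$ be the solution for the changed limits. By (F1),
$$\|V-V'\|_\infty\le\max\{\bar\gamma\|V-V'\|_\infty,\ \Delta\}.$$
Hence $\|V-V'\|_\infty\le\Delta$, and $\|Q_V-Q_{V'}\|_\infty\le\bar\gamma\Delta$.

For (b), fact (F2) places $V(s)$ between $Q_V(s,\mu)$ and $\mathcal BQ_V(s)$. Both lie between $\min_aQ_V(s,a)$ and $\max_aQ_V(s,a)$. So in each state there is a distribution $\pi(\cdot|s)$ with $V(s)=Q_V(s,\pi)$. This is the Bellman equation of $\pi$, and therefore $V=V^\pi$. $\blacksquare$

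### A.2 Convergence Proofs

If $c>H\sqrt n$, then $cU^\pi>H$ for every $\pi$, and the error bounds of Theorem 3 are trivial. We therefore assume $c\le H\sqrt n$. This implies $\beta\le H\sqrt n$ and $\zeta\le H$. Put $R=B+H\sqrt n$.

Let $V_k$ solve (4) with the anchor $\mu$ and the limits $\ell_k,h_k$, and let $Q_k=Q_{V_k}$. These functions are defined on all states, using the true MDP. The only probabilistic step is the following lemma, which we prove after the theorem.

**Lemma 6.** *With probability at least $1-p$, the following holds for all $k\le K$. If $Q_k$ is the action-value function of a policy and $\|v_j\|\le R$ for all $j<k$, then $|\hat Q_k-Q_k|\le\beta\omega$ everywhere and $\|v_k\|\le R$.*

**Proof of Theorem 3.** We work on the event of Lemma 6. Put $Q_{-1}=0$, and define the intervals
$$I_k^\pm(s)=\Big[\mathcal B(Q_k\pm c\omega-\beta\omega)(s),\ \ \mathcal B(Q_k\pm c\omega+\beta\omega)(s)\Big].$$

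**The invariant.** We show, for $k=0,\dots,K$, that
$$\|Q_k-Q_{k-1}\|_\infty\le\tau_k,\qquad y_k^\pm(s)\in I_{k-1}^\pm(s)\ \text{ for all }s,\qquad\|v_j\|\le R\ \text{ for }j<k.\tag{10}$$
For $k=0$ we have $\ell_0\le0$ and $h_0\ge H$. So $V_0=V^\mu$ and $\|Q_0\|_\infty\le H=\tau_0$. The other two conditions are immediate.

Suppose that (10) holds for $k$. Its first two conditions and the nonexpansiveness of $\mathcal B$ give
$$\begin{aligned}\mathcal B(Q_k-(c+\beta)\omega)-2\tau_k&\le\ell_k\le\mathcal B(Q_k-(c-\beta)\omega),\\ \mathcal B(Q_k+(c-\beta)\omega)&\le h_k\le\mathcal B(Q_k+(c+\beta)\omega)+2\tau_k.\end{aligned}\tag{11}$$
Since $c\ge\beta$, it follows that $\ell_k\le\mathcal BQ_k\le h_k$. By Theorem 2(b), $Q_k$ is the action-value function of a policy. Lemma 6 then gives $\|v_k\|\le R$ and
$$|\hat Q_k-Q_k|\le\beta\omega.\tag{12}$$

Now let $k<K$, and fix a state and a sign. By (12), the point $x=\mathcal B(\hat Q_k\pm c\omega)(s)$ lies in $I_k^\pm(s)$. The endpoints of $I_k^\pm(s)$ are within $\tau_k$ of those of $I_{k-1}^\pm(s)$. Hence $I_k^\pm(s)$ also contains a point $y$ within $\tau_k$ of $y_k^\pm(s)$. By (F2), $y_{k+1}^\pm(s)$ lies between $x$ and $y$, and so it lies in $I_k^\pm(s)$.

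Between rounds $k$ and $k+1$, each limit moves by at most $\tau_k+(\tau_k-\tau_{k+1})=(2-\kappa)\tau_k$. Theorem 2(a) and (7) give
$$\|Q_{k+1}-Q_k\|_\infty\le\bar\gamma(2-\kappa)\tau_k\le\tau_{k+1}.$$
This completes the induction. In particular, (11) and (12) hold for $k=K$. Since $\ell_K\le V_K\le h_K$,
$$\mathcal B(Q_K-2c\omega)-2\tau_K\le V_K\le\mathcal B(Q_K+2c\omega)+2\tau_K.\tag{13}$$
Note also that $2H\tau_K=\epsilon_K$.

**For evaluation,** (13) and (F3) give $|V_K-V^\pi|\le2cU^\pi+\epsilon_K$. By (12) and the Bellman equation for $U^\pi$,
$$|\hat Q(s,\pi)-V^\pi(s)|\le\beta\omega(s,\pi)+\mathrm E_\pi\big[\gamma(s')\big(2cU^\pi(s')+\epsilon_K\big)\,\big|\,s\big]\le2cU^\pi(s)+\epsilon_K.$$
Clipping to $[0,H]$ cannot increase the error.

**For control,** the left inequality in (13) gives $V_K\ge Q_K(\cdot,\pi)-2c\omega(\cdot,\pi)-2\tau_K$ for every policy $\pi$. By (F3),
$$V_K\ge V^\pi-2cU^\pi-\epsilon_K.$$
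It remains to show that $V^{\hat\pi}\ge V_K$. By (F3), it is enough to prove that $Q_K(s,\hat\pi)\ge V_K(s)$ in every state.

Equation (4) gives $V_K(s)\le\max\{Q_K(s,\mu),\ell_K(s)\}$. Since $c-3\beta\ge2\sqrt D\,\beta$, inequalities (11), (12) and (3) give
$$\ell_K(s)\le\max_a\big[\hat Q(s,a)-\beta\omega(s,a)-(c-3\beta)\omega(s,a)\big]\le L(s)-2\beta\omega(s,\mu).$$
If (6) holds, then
$$Q_K(s,\hat\pi)\ge L(s)\ge\max\{Q_K(s,\mu),\ell_K(s)\}\ge V_K(s).$$
If (6) fails, then $\ell_K(s)<\hat Q(s,\mu)-\beta\omega(s,\mu)\le Q_K(s,\mu)$. In that case $V_K(s)\le Q_K(s,\mu)=Q_K(s,\hat\pi)$.

**For games,** (12) and (13) give $|V_K-\mathcal B\hat Q|\le(2c+\beta)\bar\omega+2\tau_K$. The strategy $\hat\pi(\cdot|s)$ secures $\mathcal B\hat Q(s)$ in the matrix game $\hat Q(s,\cdot)$. Since $2\beta\le c$, for every $\nu$ we have
$$Q_K\big(s,(\hat\pi,\nu)\big)\ge\mathcal B\hat Q(s)-\beta\bar\omega(s)\ge V_K(s)-3c\bar\omega(s)-2\tau_K.$$
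By (F3), $V^{\hat\pi,\nu}\ge V_K-3c\bar U^{\hat\pi,\nu}-\epsilon_K$. Symmetrically, $V^{\pi,\hat\nu}\le V_K+3c\bar U^{\pi,\hat\nu}+\epsilon_K$. Subtracting gives (iii).

**For the running time,** Theorem 1 bounds the number of anchor steps. Each step forms $M(W)$ in $O(n|\mathcal A|d^2)$ operations. Symmetric Gaussian elimination on $e^{1/H}\Lambda-M(W)$ then finds a direction $z$, or shows that none exists, in $O(d^3)$ operations. Each critic round applies (5) $\lceil H\log(n+1)\rceil$ times and updates $y^\pm$ at $n$ states. $\blacksquare$

**Proof of Lemma 6.** We repeatedly use the inequality
$$\Big\|\sum_t\phi_tx_t\Big\|_{\Lambda^{-1}}\le\Big(\sum_tx_t^2\Big)^{1/2},\tag{14}$$
which holds for all real $x_t$ because $\sum_t\phi_t\phi_t^\top\preceq\Lambda$.

**A fixed class of targets.** The anchor and the limits depend on the data, so we use a covering argument, as in Jin et al. (2020). Let $\Theta$ be the set of tuples $\vartheta=(G,W,w_0,\dots,w_K)$ with
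$$0\preceq G\preceq I,\qquad0\preceq W\preceq DI,\qquad\|w_j\|\le R.$$
Given $\vartheta$, define limits by the recursion in Algorithm 1, with $G$ in place of $\Lambda^{-1}$ in $\omega$, and $w_j$ in place of $v_j$. The limits of round $k$ depend only on $G$ and $w_0,\dots,w_{k-1}$. Let $f_{k,\vartheta}(s)$ be $w_k^\top\phi(s,\mu_W)$, clipped first to these limits and then to $[-H,2H]$. The class of all such functions does not depend on the data.

Suppose that each component of $\vartheta$ changes by at most $\rho\le1$, in operator or Euclidean norm, while staying in $\Theta$. Then:

- $\omega$ changes by at most $\sqrt\rho$;
- by (F1) and induction, each $y_j^\pm$ changes by at most $\rho+c\sqrt\rho$;
- the logits of $\mu_W$ change by at most $N\rho$, so $\mu_W(\cdot|s)$ changes by at most $2N\rho$ in $\ell_1$ norm.

Hence $f_{k,\vartheta}$ changes by at most $(1+H\sqrt n+2RN)\sqrt\rho$. Choose $\rho$ so that this equals $1/n$. The set $\Theta$ has dimension at most $2d^2+(K+1)d$. By the volume bound for nets, the class, over all $k\le K$, therefore has a $1/n$-net in the maximum norm whose size has logarithm
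$$O\big((d^2+Kd)\log(n|\mathcal A|dHB)\big).$$

**Concentration.** For a fixed $f$ in the class, let
$$\xi_t(f)=r_t+\gamma(s'_t)f(s'_t)-Q_f(s_t,a_t).$$
By (A2), given the past and $(s_t,a_t)$, this variable has mean zero and lies in an interval of length at most $4H$. It is thus conditionally $2H$-sub-Gaussian.

Theorem 1 of Abbasi-Yadkori et al. (2011) states the following. If the $\phi_t$ are predictable and the $\xi_t$ are conditionally $\sigma$-sub-Gaussian, then with probability at least $1-p'$,
$$\Big\|\sum_t\phi_t\xi_t\Big\|_{\Lambda^{-1}}^2\le2\sigma^2\log\frac{\sqrt{\det\Lambda}}{p'}.$$
Here $\det\Lambda\le(n+1)^d$. We take a union bound over the net. By (14), passing from the net to the whole class adds at most $2/\sqrt n$. So with probability at least $1-p$, every $f$ in the class satisfies
$$\Big\|\sum_t\phi_t\xi_t(f)\Big\|_{\Lambda^{-1}}\le S:=C_1H\sqrt{(d^2+Kd)\log(n|\mathcal A|dHB/p)},\tag{15}$$
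where $C_1$ is an absolute constant that does not depend on $C_0$. The rest of the proof is deterministic on this event.

**Contraction.** Let $F$ be the map (5) in round $k$. By (14), (F1), Jensen's inequality, Theorem 1 and (7),
$$\|F(v)-F(v')\|_\Lambda\le\bar\gamma\Big(\sum_{t\in\mathcal T}\big((v-v')^\top\phi(s'_t,\mu)\big)^2\Big)^{1/2}\le\bar\gamma\|v-v'\|_{M(W)}\le\kappa\|v-v'\|_\Lambda.$$

**Accuracy.** Under the hypotheses of the lemma, (A1) gives a vector $v^\circ$ with $\|v^\circ\|\le B$ and $\|Q_k-\phi^\top v^\circ\|_\infty\le\zeta$. Let
$$f=\operatorname{clip}\big(\phi(\cdot,\mu)^\top v^\circ;\ \ell_k,h_k\big).$$
By (4) and (F1), $\|f-V_k\|_\infty\le\zeta$.

The values of $V_k$ lie in $[0,H]$ wherever the lemma is applied, because Theorem 2(b) gives $V_k=V^\pi$ there. We read the lemma's hypothesis in this sense, that $V_k$ and $Q_k$ are the value functions of a policy. Since $\zeta\le H$, the function $f$ then takes values in $[-H,2H]$. It belongs to the class, with $G=\Lambda^{-1}$, the anchor's matrix $W$, $w_j=v_j$ for $j<k$, and $w_k=v^\circ$.

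By the definition of $F$,
$$\Lambda\big(F(v^\circ)-v^\circ\big)=\sum_t\phi_t\xi_t(f)+\sum_t\phi_t\big[Q_f(s_t,a_t)-\phi_t^\top v^\circ\big]-v^\circ.$$
Each bracket is at most $2\zeta$ in absolute value. So (14) and (15) give
$$\|F(v^\circ)-v^\circ\|_\Lambda\le S+2\zeta\sqrt n+B.$$
The critic performs $J=\lceil H\log(n+1)\rceil$ iterations. We have $\kappa^J\le(n+1)^{-1/2}$ and $\|v^\circ\|_\Lambda\le B\sqrt{n+1}$. The contraction therefore yields
$$\|v_k-v^\circ\|_\Lambda\le\kappa^J\|v^\circ\|_\Lambda+\frac{\|F(v^\circ)-v^\circ\|_\Lambda}{1-\kappa}\le B+2H(S+2\zeta\sqrt n+B)\le\beta,$$
provided that $C_0\ge\max\{4,2C_1\}$.

It follows that $\|v_k\|\le B+\beta\le R$. Since $\zeta\le\beta/\sqrt n$, it also follows that
$$|\hat Q_k-Q_k|\le\beta\|\phi\|_{\Lambda^{-1}}+\zeta\le\beta\omega.\qquad\blacksquare$$

**Proof of Corollary 4.** Apply Theorem 3 to every pair $(n,K)$ with $K\le n$, using $p=(n+1)^{-3}$. The failure probabilities have a finite sum. Almost surely, then, the theorem holds for all large $n$ and all $K\le n$, including the data-dependent choice.

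Let $x_n=\lambda_n/\log(n+1)$, and suppose that $x_n\to\infty$. Then $K\to\infty$, so $\epsilon_K\to0$. With the problem constants fixed, $c=O(\sqrt{K\log n})$. By (1), $c\,\bar U^\pi=O(x_n^{-1/4})$, uniformly over policies and states. $\blacksquare$

### A.3 The Incremental Algorithm

**Proof of Theorem 5.** Let $\hat Q_k=u^\top\phi$ at the end of round $k$, and let $\hat Q_{-1}=0$. Let $V_k$ solve (4) with $\mu=b$ and the limits $\mathcal B\hat Q_{k-1}\pm\tau_k$. Write $Q_k=Q_{V_k}$. We maintain the invariant
$$\|Q_k-\hat Q_{k-1}\|_\infty\le\tau_k.\tag{16}$$
It holds for $k=0$, because $\tau_0\ge H$ implies $Q_0=Q^b$.

Condition on the earlier rounds, and suppose that (16) holds. The limits then enclose $\mathcal BQ_k$. By Theorem 2(b) and (A1), $Q_k=\phi^\top v^\circ$ for some $v^\circ$ with $\|v^\circ\|\le B$. At $v=v^\circ$, the error $\delta$ has mean zero given $(s,a)$.

For a general $v$, put $\Delta=v-v^\circ$. By (P1) and Jensen's inequality, $\mathrm E[(\Delta^\top\phi(s',b))^2]\le\Delta^\top C\Delta$. So (F1) and the Cauchy–Schwarz inequality give
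$$\Delta^\top\mathrm E[\delta\,\phi(s,a)]\le\bar\gamma\,\mathrm E\big[|\Delta^\top\phi(s,a)|\,|\Delta^\top\phi(s',b)|\big]-\Delta^\top C\Delta\le-\frac\lambda H\|\Delta\|^2.$$
By (F2), $|\delta|\le1+2B\le3B$. The projection $\Gamma$ does not increase the distance to $v^\circ$. Let $x_t$ be the expectation of $\|\Delta\|^2$ before step $t$, and let $A=9B^2H^2/\lambda^2$. Then
$$x_{t+1}\le(1-2/t)\,x_t+A/t^2\qquad(t\ge2).$$
Induction gives $x_t\le A/t$ for $t\ge3$. By Markov's inequality and the choice of $T$, we have $\|\hat Q_k-Q_k\|_\infty\le\eta$, except with probability $p/(K+1)$.

In that case $\|\hat Q_k-\hat Q_{k-1}\|_\infty\le\tau_k+\eta$. The limits therefore move by at most $2\tau_k-\tau_{k+1}+\eta$. By Theorem 2(a), (7) and the identity $\bar\gamma H+1=H$,
$$\|Q_{k+1}-\hat Q_k\|_\infty\le\bar\gamma(2\tau_k-\tau_{k+1})+2\eta=\bar\gamma(2-\kappa)H\kappa^k+2H\eta\le\tau_{k+1}.$$
This is (16) for $k+1$. By a union bound, all rounds succeed with probability at least $1-p$.

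Both $V_K$ and $\mathcal BQ_K$ lie between the final limits, so they differ by at most $2\tau_K$. The map $V\mapsto\mathcal BQ_V$ is a $\bar\gamma$-contraction, and hence $\|V_K-V^{\mathcal B}\|_\infty\le2H\tau_K$. Therefore
$$\|\hat Q_K-Q^{\mathcal B}\|_\infty\le\eta+2H^2\kappa^K+4H^2\eta\le\epsilon.$$
The algorithm uses $(K+1)T$ transitions, which gives the stated sample bound. $\blacksquare$
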